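# RANDOM PERTURBATION CAN SLOW THE VARIABLE METRIC METHOD DOWN TO THE RATE OF BLIND SEARCH

Claude

*Autonomous unpublished manuscript*

We study the randomly perturbed variable metric method with exact line searches, random convex combinations of gradients at kinks, and Gaussian trial points that are accepted only when they lower the objective. The objective is a sufficiently high power $p$ of a polyhedral norm on $\mathbb R^n$, $n\ge2$. For the DFP update, or any fixed member of the convex Broyden class except BFGS, the error after $k$ iterations is $k^{-p/n}$ up to logarithms, as for blind search. This holds with probability tending to one as the starting point approaches the minimizer along a nondegenerate ray. For DFP and the norm $|x_1|+2|x_2|$, every $p\ge8$ is admissible, while the same method without perturbations almost surely converges faster than any power of $k$.

**Keywords:** variable metric method, stochastic perturbation, nonsmooth optimization, rate of convergence, lower bound

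## 1. Introduction

Local descent methods are often combined with random trial points in order to escape from local minima (Pogu and Souza de Cursi, 1994). El Mouatasim *et al.* (2006) applied this idea to variable metric methods for nonsmooth functions, such as the Davidon–Fletcher–Powell (DFP) method. Their algorithm, called RPVM, performs a line search, draws Gaussian points around the result and keeps the best point. They establish almost sure convergence of the values to the global minimum, without a rate.

One would expect a rate at least as good as that of the unperturbed method, since a trial point is used only when it is an improvement. We show that this fails for convex functions of the form

$$f(x)=N(x)^p/p,\tag{1}$$

where $N$ is a polyhedral norm. The algorithm is specified in Section 2, including some conventions that the original description leaves open. Our results are the following.

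- For $n\ge2$ and $p$ large, $N(x_k)=k^{-1/n+o(1)}$ with probability tending to one as $x_0\to0$ along a nondegenerate ray (Theorem 1). The best of $k$ independent uniform points achieves the same order. The result covers every fixed member of the convex Broyden class except BFGS.
- For $N(x)=|x_1|+2|x_2|$ and DFP, this conclusion holds for all $p\ge8$ (Proposition 2). Without perturbations, almost surely $N(x_k)\le\exp(-k^c)$ for all large $k$, with some $c>0$ (Theorem 2).

The loss occurs through the matrix. A nearly rank-one matrix rarely gives a descent direction at a kink. When it does, the resulting step tends to repair the matrix. A perturbation, however, usually succeeds first, and it moves the iterate to a smaller scale without making that repair. At the new scale the perturbation is still more likely to succeed first.

Slow self-correction of DFP on quadratics was described by Powell (1986), and Liu *et al.* (2026) gave a nonconvergent run with strong Wolfe steps. The other members of the convex Broyden class converge with Wolfe steps on smooth convex problems (Byrd *et al.*, 1987). On smooth strongly convex problems, updates along random directions even give local superlinear rates (Lin *et al.*, 2022).

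For nonsmooth functions, it is well known that a quasi-Newton direction need not descend at a kink (Yu *et al.*, 2010; Lewis and Overton, 2013). The closest recent results concern deterministic BFGS with inexact searches. Xie (2026) proves convergence on all norms and gives convex examples of failure. Chen (2026) constructs semialgebraic examples with arbitrarily slow linear convergence. These works do not treat perturbed iterates. We know of no earlier example in which accepting improvements reduces a variable metric method from a superpolynomial rate to that of blind search.

## 2. Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $B[w]=w^tBw$. Positive constants $c,C$ may change from line to line. They depend only on the fixed data.

Let $n\ge2$, and let $b_1,\dots,b_I\in\mathbb R^n$ be distinct nonzero vectors such that $N(x)=\max_i b_i\cdot x>0$ for $x\ne0$. For a unit vector $u$, set

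$$\delta(u)=\min_i|b_i\cdot u|,\qquad A=\max_i\|b_i\|,\qquad K=\{N\le1\}.$$

The objective is (1) with $p\ge2$. It is convex, coercive and locally Lipschitz. We call $b_i$ *active* at $x$ if $b_i\cdot x=N(x)$. A subgradient $g$ at $x$ satisfies $g\cdot x'\le N(x)^{p-1}N(x')$, with equality at $x'=x$. Hence, if $g'$ is a subgradient at $x'$,

$$(g'-g)\cdot(x'-x)\ge\big(N(x')-N(x)\big)\big(N(x')^{p-1}-N(x)^{p-1}\big).\tag{2}$$

Fix $\Theta\ge1$, $a>0$, an integer $m\ge0$ and positive definite matrices $B_0,\Sigma$. Iteration $k\ge0$ has four substeps.

(1) *Generalized gradient.* Two vectors $b,b'$ active at $x_k$, distinct whenever possible, are chosen on the basis of the past. With $\lambda_k$ uniform on $[0,1]$,

$$\hat g_k=\lambda_kb+(1-\lambda_k)b',\qquad g_k=N(x_k)^{p-1}\hat g_k.\tag{3}$$

(2) *Metric.* For $k\ge1$, let $s=x_k-x_{k-1}$, $y=g_k-g_{k-1}$ and $B=B_{k-1}$. If $s\cdot y\le0$, in particular if $s=0$, then $B_k=B$. Otherwise $B_k$ is symmetric positive definite and

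$$B_ky=s,\qquad B_k\preceq\Theta\Big(B-\frac{Byy^tB}{B[y]}+\frac{ss^t}{s\cdot y}\Big).\tag{4}$$

(3) *Descent.* Let $d_k=-B_kg_k/\|B_kg_k\|$ and $T_k=x_k+\omega_kd_k$, where $\omega_k$ is the smallest minimizer of $f(x_k+\omega d_k)$ on $[0,\overline\omega]$.

(4) *Perturbation.* The point $x_{k+1}$ is the best of $T_k$ and

$$T_k+\xi_kZ_k^i,\quad 1\le i\le m,\qquad \xi_k=\sqrt{a/\ln(k+2)},\tag{5}$$

where the $Z_k^i$ are centred Gaussian vectors with covariance $\Sigma$.

All the $\lambda_k$ and $Z_k^i$ are independent, and the method stops if it reaches $0$. We assume throughout that $\overline\omega$ exceeds the diameter of $N(x_0)K$, so that line searches are exact. The iteration is then invariant under linear changes of variables.

DFP is the case of equality in (4) with $\Theta=1$. The Broyden update $B_k^{-1}=(1-\phi)B_{\rm BFGS}^{-1}+\phi B_{\rm DFP}^{-1}$, $0<\phi\le1$, satisfies (4) with $\Theta=1/\phi$.

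A point $\bar x\neq0$ is *regular* if it has a single active vector $b$, and $u=B_0b/\|B_0b\|$ satisfies $\delta(u)>0$ and is not parallel to $\bar x$. If all $b_i^tB_0b_l$ are nonzero, almost every point is regular.

**Remark 1.** The random convex combinations, normalized directions, optimal steps and schedule (5) are those used in the experiments of El Mouatasim *et al.* (2006). The uniform law of $\lambda_k$, the independence of the draws and the rule for $s\cdot y\le0$ are our conventions. Besides DFP, that paper states a second update, its Eqn. (21). As printed, it forms column $j$ of $B_k$ as a sum over the first $j-1$ columns of $B_{k-1}$. Thus $B_k=0$ for $k\ge n$, and only the perturbations remain. We therefore concentrate on secant updates.

## 3. Variable Metric Descent at a Kink

We measure the size of $B$ across a unit vector $u$ by

$$e(B,u)=\max\{B[w]:\ \|w\|=1,\ w\cdot u=0\}.$$

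An update can increase this quantity only by a factor determined by angles.

**Lemma 1.** *Let $B_+$ be obtained from $B$ by (4), and let $u_+=s/\|s\|$. Then $B_+=hu_+u_+^t+E$, where $h\ge\|s\|/\|y\|$ and $0\preceq E\preceq\Theta B$. For each unit vector $u$ with $u\cdot y\ne0$,*

$$e(B_+,u_+)\le\|E\|\le\Theta\,e(B,u)\frac{\|y\|^2}{(u\cdot y)^2},\tag{6}$$

$$e(B_+,u_+)\le\Theta\,e(B,u)\Big(1+\min_\pm\|u_+\pm u\|\,\frac{\|y\|}{|u\cdot y|}\Big)^2.\tag{7}$$

*Proof.* Put $E=B_+-ss^t/(s\cdot y)$. The secant equation gives $E[w]=\min_tB_+[w+ty]$. For the DFP matrix, this minimum equals $\min_tB[w+ty]$. Hence $E[w]\le\Theta\min_tB[w+ty]$.

Choose $t=-(u\cdot w)/(u\cdot y)$. Then $w+ty$ is the projection of $w$ onto $u^\perp$ along $y$. This projection has norm $\|y\|/|u\cdot y|$, which gives (6). If $w\perp u_+$ is a unit vector, then $|u\cdot w|\le\min_\pm\|u_+\pm u\|$, which gives (7). ■

**Lemma 2.** *Let $x_k\ne0$ minimize $N$ on $x_k+\mathbb Ru$, where the unit vector $u$ is known before $\lambda_k$ is drawn and $\delta(u)>0$. Then $|u\cdot\hat g_k|\le t\delta(u)$ has conditional probability at most $t$. If $B_k=huu^t+E$ with $h>0$ and $|u\cdot\hat g_k|\,\delta(u)>A^2\|E\|/h$, then $\omega_k=0$.*

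*Proof.* If $u\cdot b$ and $u\cdot b'$ have the same sign, then $|u\cdot\hat g_k|\ge\delta(u)$. Otherwise $u\cdot\hat g_k$ is uniform on an interval of length at least $2\delta(u)$. This proves the first assertion.

Under the last hypothesis, $b_i\cdot B_k\hat g_k$ has the sign of $(b_i\cdot u)(u\cdot\hat g_k)$ for every $i$. By minimality, $b_i\cdot u$ takes both signs among the active vectors. Hence some active vector has $b_i\cdot d_k>0$. ■

## 4. Rate of the Perturbed Method

In this section $m\ge1$.

### 4.1. General Properties of an Accepted Perturbation

A *configuration* consists of a point $z$ with $N(z)=1$, two distinct vectors $b,b'$ active at $z$, and a unit vector $u$ such that $\delta(u)>0$ and $z$ minimizes $N$ on $z+\mathbb Ru$. Let $\lambda$ and $z'$ be independent and uniform on $[0,1]$ and $K$. Put

$$u'=\frac{z'-z}{\|z'-z\|},\qquad y=\nabla f(z')-\lambda b-(1-\lambda)b',\qquad\rho=\min_{z+\mathbb Ru'}N.$$

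For $\kappa>0$ and $\iota\in\{0,1\}$, define

$$F=\Theta^2\frac{\|y\|^2}{(u\cdot y)^2}\Big(\frac{\delta(u)}{\delta(u')}\Big)^{2\iota}\rho^\kappa.\tag{8}$$

We assume for the moment that, for some $\kappa,\iota$ and $\theta>0$,

$$p>n+2+\kappa,\qquad\sup\mathbb EF^\theta<1,\tag{9}$$

the supremum being over all configurations. This is verified in Theorem 1 and Proposition 2. Fix $\gamma>1$ with $\gamma^\theta\sup\mathbb EF^\theta<1$, and $\varepsilon\in(0,1/5)$ with

$$p-2-\kappa-(\kappa+10)\varepsilon\ge(1+2\varepsilon)(n+7\varepsilon).\tag{10}$$

Let $r=N(x_k)>0$. We say that iteration $k$ is *jammed with weight* $W\le1$ if there is a unit vector $u$ with the following properties. Both $u$ and $W$ are known before $\lambda_k$ is drawn, $x_k$ minimizes $N$ on $x_k+\mathbb Ru$, and for every value of $\lambda_k$ we have $B_k=huu^t+E$ with $h>0$ and

$$\delta(u)\ge r^{2\varepsilon},\quad k\le r^{-n-5\varepsilon},\quad\frac{\|E\|}h\le r^{n+7\varepsilon},\quad e(B_k,u)\le W\delta(u)^{2\iota}r^{-\kappa}.\tag{11}$$

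**Lemma 3.** *Assume (9), and let iteration $k$ be jammed with $r$ sufficiently small. Conditionally on the past, there is an event $\mathcal O$ of probability at least $1-Cr^\varepsilon$ on which the iterate stays at $z=x_k$ until a trial point $z'$ is accepted, at some iteration $t$. With $F$ evaluated at $z/r$, $z'/r$ and $\hat g_t$,*

$$\mathbb E[(\gamma F)^\theta;\mathcal O]\le1,\qquad\mathbb E[N(z')^\varepsilon;\mathcal O]\le(1-c)r^\varepsilon.$$

*On $\mathcal O\cap\{\gamma FW\le1\}$, iteration $t+2$ is jammed with weight $\gamma FW$.*

*Proof.* All $o(1)$ terms refer to $r\to0$. Put $\beta=r^\varepsilon$.

*Step 1.* For $k\le l\le k+r^{-n-\varepsilon}+2$, we have $c/\sqrt{\ln(1/r)}\le\xi_l\le\xi_0$. The density of a trial point centred in $rK$ is therefore constant on $rK$ up to a factor $1+o(1)$. The probability $\pi_l$ that one of the $m$ trial points lies in $rK$ satisfies

$$cr^n\le\pi_l\le Cr^n\ln^{n/2}(1/r).\tag{12}$$

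Given this event, the best trial point has density at most $(1+o(1))/\operatorname{meas}(rK)$.

Let $t$ be the first $l\ge k$ for which some $z+\xi_lZ_l^i$ lies in $rK$, and let $z'$ be the best such point. The pair $(t,z')$ is independent of the $\lambda_l$. Let $\zeta r$ be the smallest of the numbers

$$|b_i\cdot(z'-z)|,\qquad|(b_i-b_{i'})\cdot z'|\ \ (i\ne i'),\qquad\operatorname{dist}(z',\mathbb Rz).$$

The density bound gives

$$P(\zeta\le v,\ t-k\le r^{-n-\varepsilon})\le Cv.\tag{13}$$

Let $\mathcal O$ be the event that

- $t-k\le r^{-n-\varepsilon}$,
- $|u\cdot\hat g_l|\ge r^{n+2\varepsilon}\delta(u)$ for $k\le l\le t$,
- $\zeta\ge\beta$,
- no trial point is accepted at iteration $t+1$.

As long as the second condition holds, Lemma 2 and (11) give $\omega_l=0$ and $B_l=B_k$. By (12), (13) and Lemma 2, $P(\mathcal O)\ge1-Cr^\varepsilon$. The two expectation bounds follow from the density bound, since $N^\varepsilon$ has mean $n/(n+\varepsilon)$ on $K$.

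*Step 2.* Suppose that $\mathcal O$ occurs and $\gamma FW\le1$. The definition of $\zeta$ gives

$$\|z'-z\|\ge c\beta r,\qquad\delta(u')\ge c\beta,\qquad\rho\ge c\zeta.$$

By (2), the matrix is updated at iteration $t+1$. Lemma 1 yields $B_{t+1}=h'u'u'^t+E'$, with $h'\ge c\beta r^{2-p}$ and

$$\|E'\|\le\Theta^{-1}FW\delta(u')^{2\iota}(\rho r)^{-\kappa}\le C(\beta r)^{-\kappa}.\tag{14}$$

Only one vector is active at $z'$. Thus $d=d_{t+1}$ satisfies, by (10),

$$\min_\pm\|d\pm u'\|\le\frac{C\|E'\|}{h'\delta(u')}\le C\beta^{-\kappa-2}r^{p-2-\kappa}\le r.$$

The point $x_{t+2}$ minimizes $N$ on $z'+\mathbb Rd$. Writing $r_+=N(x_{t+2})$, we obtain

$$\delta(d)=(1+o(1))\delta(u'),\qquad r_+=\rho r+O(r^2)=(1+o(1))\rho r.$$

The active vector does not change within distance $c\beta r$ of $z'$. Hence $\omega_{t+1}\ge c\beta r$ and $N(z')-r_+\ge c\beta^2r$.

*Step 3.* Let $y'=g_{t+2}-g_{t+1}$. Whatever $\lambda_{t+2}$ is, (2) gives

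$$\frac{d\cdot y'}{\|y'\|}\ge c\Big(1-\frac{r_+}{N(z')}\Big)^2\ge c\beta^4.$$

Since $r=o(\beta^4)$, we also have $|u'\cdot y'|\ge c\beta^4\|y'\|$. Apply Lemma 1 with $u'$ in place of $u$. We get $B_{t+2}=h_+dd^t+E_+$, where $h_+\ge c\beta r^{2-p}$ and $\|E_+\|\le C\beta^{-8}\|E'\|$. By (7), (10) and (14),

$$e(B_{t+2},d)\le(1+o(1))\Theta\|E'\|\le\gamma FW\delta(d)^{2\iota}r_+^{-\kappa},$$

$$\|E_+\|/h_+\le C\beta^{-\kappa-9}r^{p-2-\kappa}\le(\beta^2r)^{n+7\varepsilon}\le r_+^{n+7\varepsilon}.$$

Moreover, $\delta(d)\ge\beta^2\ge r_+^{2\varepsilon}$. Finally, $r_+\le(1-\beta^3)r$ gives

$$r_+^{-n-5\varepsilon}\ge r^{-n-5\varepsilon}+r^{-n-2\varepsilon}\ge t+2.$$

All the conditions (11) hold at iteration $t+2$. ■

### 4.2. Convergence at the Rate of Blind Search

**Proposition 1.** *Assume (9). Let $\bar x$ be regular and $x_0=\varrho\bar x$. With probability tending to one as $\varrho\downarrow0$,*

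$$k^{-1/n}(\ln k)^{-4}\le N(x_k)\le k^{-1/n}(\ln k)^4\quad\text{for all large }k.\tag{15}$$

*Proof.*

*Step 1.* The first line search ends at $\varrho\bar z$ for a fixed $\bar z$ with $0<N(\bar z)<N(\bar x)$. With probability $1-o(1)$, no trial point is accepted. Lemma 1 then gives $h\ge c\varrho^{2-p}$ and $\|E\|\le\Theta\|B_0\|$. Thus iteration $k_0=1$ is jammed with weight $W_0=C\varrho^\kappa$.

*Step 2.* Apply Lemma 3 repeatedly, until $\mathcal O$ fails or the weight exceeds one. Denote the successive data by $k_j,t_j,r_j,W_j$, so that $k_{j+1}=t_j+2$. Let $\mathcal J_j$ be the event that the first $j$ applications succeed. Then

$$\mathbb E[r_j^\varepsilon;\mathcal J_j]\le(1-c)^jr_0^\varepsilon.$$

Hence the probability that $\mathcal O$ ever fails is at most $Cr_0^\varepsilon$. The sequence $W_j^\theta$, set to zero at such a failure and stopped upon exceeding one, is a nonnegative supermartingale. It exceeds one with probability at most $W_0^\theta$. Consequently, $P(\bigcap_j\mathcal J_j)\to1$.

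*Step 3.* Use the Borel–Cantelli lemma with the last display, (12) and (13). Almost surely on $\bigcap_j\mathcal J_j$, for large $j$,

$$r_j\le e^{-cj},\qquad r_{j+1}\ge cj^{-2}r_j,\qquad\frac{r_j^{-n}}{j^2\ln^{n/2}(1/r_j)}\le t_j-k_j+1\le jr_j^{-n}.$$

It follows that $j\le C\ln(1/r_j)\le C\ln t_j$ and $t_j\le Cj^2r_j^{-n}$. For $t_j<k\le t_{j+1}$ we have $r_{j+1}\le N(x_k)\le r_j$, and so

$$cj^{-2-2/n}(\ln k)^{-1/2}k^{-1/n}\le N(x_k)\le Cj^{2+2/n}k^{-1/n}.$$

Since $n\ge2$, this proves (15). ■

**Theorem 1.** *For each $N$ and $\Theta$ as in Section 2, there is $p_0$ with the following property. Let $p\ge p_0$, $a>0$ and $m\ge1$, and let $x_0=\varrho\bar x$ with $\bar x$ regular. Then (15) holds with probability tending to one as $\varrho\downarrow0$.*

*Proof.* We verify (9) with $\iota=1$ and with $\kappa$ independent of $p$. Constants in this proof depend only on $N$ and $\Theta$. In a configuration, put $\hat g=\lambda b+(1-\lambda)b'$ and

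$$\zeta_1=\frac{|u\cdot\hat g|}{\delta(u)},\qquad\zeta_2=\frac{|u\cdot y|}{|u\cdot\hat g|},\qquad\zeta_3=\delta(u').$$

Each satisfies $P(\zeta_i\le t)\le Ct$. For $\zeta_1$ this is Lemma 2. For $\zeta_3$, the event confines $z'$ to $I$ slabs of width $Ct$. For $\zeta_2$ and $t<1$, the event implies

$$\big|N(z')^{p-1}(u\cdot b_i)/(u\cdot\hat g)-1\big|\le t\quad\text{for some }i.$$

Given $\lambda$ and $i$, this confines $N(z')$ to a subinterval of $[0,1]$ of length at most $2t$, and $N(z')$ has density at most $n$.

With $\zeta=\min_i\zeta_i$, we have $F\le C\zeta^{-6}N(z')^\kappa$. The Cauchy–Schwarz inequality gives

$$\mathbb EF^{1/24}\le C\big(\mathbb E\zeta^{-1/2}\big)^{1/2}\Big(\frac n{n+\kappa/12}\Big)^{1/2}.$$

This is at most $1/2$, uniformly, for large $\kappa$. Take $p_0=n+3+\kappa$. ■

## 5. A Planar Example

We now use the DFP update, with $B_0=Id$ and

$$N(x)=|x_1|+2|x_2|,\qquad p\ge8.\tag{16}$$

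Every point off the axes and the lines $x_2=\pm2x_1$ is regular.

**Remark 2.** If the metric is frozen at $Id$, convergence on (16) is almost surely linear, for any $m$. Indeed, a line search ends on an axis, and by convexity all trial points are then rejected with probability at least $2^{-m}$. From an axis, the next search multiplies $N$ by $\min(1,4|\nu|)$ or $|\nu|/4$, with $\nu$ uniform on $[-1,1]$. Thus every two iterations halve $N$ with conditional probability at least $2^{-m-3}$.

In all the proofs below we rescale $x_2$, so that $N(x)=|x_1|+|x_2|$.

### 5.1. The Perturbed Method

**Proposition 2.** *For DFP on (16), the conclusion of Theorem 1 holds with $p_0=8$.*

*Proof.* Take $\iota=0$ and $\kappa=7/2$. By symmetry, a configuration has $z=(1,0)$, $|u_2|\ge1/\sqrt2$ and $\hat g=(1,\nu)$, with $\nu$ uniform on $[-1,1]$. Since $\|y\|\le2\sqrt2$,

$$F\le16\rho^{7/2}/(\nu-\nu_0)^2,$$

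where $\nu_0$ depends only on $u$ and $z'$. Hence

$$\mathbb EF^\theta\le16^\theta(1-2\theta)^{-1}\,\mathbb E\rho^{7\theta/2}.$$

Write $z'=z-U_1(1,1)-U_2(1,-1)$, with $U_1,U_2$ independent and uniform on $[0,1]$. Then $\rho=|U_1-U_2|/(U_1+U_2)$ has the law of $(1-U_1)/(1+U_1)$, so $\mathbb E\ln\rho=-2\ln2$. The upper bound equals one at $\theta=0$, where its derivative is $2-3\ln2<0$. Thus (9) holds for small $\theta$. ■

### 5.2. The Unperturbed Method

From now on $m=0$. We disregard runs that reach the origin, for which Theorem 2 below is trivial.

After at most one iteration, all iterates lie on the axes. A draw of the subgradient *succeeds* if it gives a nonzero step, which we call a *move*. A move multiplies $N$ by a factor $\rho$, and we put $\ell=1-\rho$.

At each position we divide $x$ by $N(x)$, multiply $B$ by $N(x)^{p-2}$ and apply a signed permutation. Then $x=(1,0)$, and a draw is $g=(1,\nu)$ with $\nu$ uniform on $[-1,1]$. Write

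$$B=\frac1R\begin{pmatrix}1&0\\0&0\end{pmatrix}+h\begin{pmatrix}q^2&-q\\-q&1\end{pmatrix},\qquad\eta=\frac1{Rh},\qquad w=\frac{\nu-q}\eta.$$

Thus $B^{-1}x=R(1,q)$ and $RBg=(1-qw,w)$. The draw succeeds exactly when $1-qw>|w|$, and then $\rho=|w|/(1-qw)$. The quantity $R=B^{-1}[x]$ is a normalized form of the radial energy that Xie (2026) uses for BFGS.

**Lemma 4.** *A draw independent of $B$ succeeds with probability at least $\min(1,\eta)$. Given success, $w$ has density at most $\max(1,\eta)/2$ and, if $|q|<1$,*

$$P(\rho\le t)\ge\frac{(1-q^2)t}{1-q^2t^2}\ge(1-q^2)t,\qquad0\le t\le1.\tag{17}$$

*Proof.* If $|q|\ge1$, every draw succeeds. Otherwise success means that $w$ lies in $D=(-1/(1-q),1/(1+q))$, while $w$ is uniform on $\eta^{-1}(1-q^2)D$. Given success, $w$ is thus uniform on $\min(1,\eta^{-1}(1-q^2))D$. The event $\rho\le t$ is the interval $-t/(1-tq)\le w\le t/(1+tq)$. All the assertions follow by comparing lengths. ■

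The first draw at a new position enters the update, so Lemma 4 does not apply to it. If that draw fails, the lemma applies to the next move.

Consider a move, reflected so that it ends at $x_+=(0,\rho)$. Put $\tau=\rho^{p-1}$, and let $\tau(\mu,1)$ be the first draw at $x_+$. Then $s=(-1,\rho)$ and $y=(\tau\mu-1,\tau-\nu)$. Define

$$\sigma=s\cdot y=\ell(1-\tau)+\rho(1-\nu)+\tau(1-\mu)\le4,$$

$$X=1-\mu\nu,\qquad t=\frac{1-\tau\mu}\sigma,\qquad v=x+ts=\frac\rho\sigma(\tau-\nu,1-\tau\mu),$$

$$G=B^{-1}[v],\qquad\Delta=\frac{\rho^2(\tau-\nu)^2}\sigma,\qquad Y=\frac{G(\rho-\mu)}X+t\rho.$$

Let $B_+$ be the updated matrix before renormalization. The symbols $R_+,q_+,\eta_+,w_+,\rho_+,\ell_+$ refer to the next move.

**Lemma 5.** *With $\psi=\eta w^2/(1+\eta w^2)$ and $\chi=\rho^pX/\sigma$,*

$$B_+=ss^t/\sigma+vv^t/G,\tag{18}$$

$$G=R\big(\psi+(1-\psi)\chi^2\big),\qquad0\le\chi\le\min(\rho,2\rho^p/\ell),\tag{19}$$

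$$R_+=\rho^{-p}(G+\Delta),\qquad\Delta\le p,\qquad\eta_+\le4/G,\tag{20}$$

$$q_+=\frac{G\rho+\rho^2(\nu-\tau)t}{G+\Delta},\qquad\frac{G-p}{G+p}\,\ell\le1-q_+\le\ell+\frac2G\quad\text{if }G>p.\tag{21}$$

*The formula for $q_+$ holds for every $G$. The first draw succeeds exactly when $\rho/(1+\rho)<Y<\rho/\ell$, and then $\rho_+=|1/\rho-1/Y|$. In particular, it fails if $|\rho-\mu|>2/(G\ell)$.*

*Proof.* The matrix $B-Byy^tB/B[y]$ annihilates $y$ and maps $B^{-1}v$ to $v$, because $v\perp y$. This gives (18), and hence

$$B_+^{-1}=yy^t/\sigma+G\,bb^t,\qquad b=(1,1/\rho).$$

Since $s$ is parallel to $Bg$, the quantity $B^{-1}[x']-(g\cdot x')^2/B[g]$ is constant on $x+\mathbb Rs$. We have $1/B[g]=R(1-\psi)$, $g\cdot x=1$ and $g\cdot v=\chi$, which gives the formula for $G$. From $0\le X\le\min(2,2-\mu-\nu)$ we get $\sigma\ge\ell(1-\tau)X/2+\tau X$. This yields both bounds on $\chi$.

Applying $B_+^{-1}$ to $x_+$ gives $R_+$ and $q_+$. If $\tau\ge\nu$, then $\Delta\le\rho(1-\nu)\le2$. Otherwise $\Delta\le(1-\tau)/\ell\le p$. Also $1/\eta_+=(B_+)_{11}(B_+^{-1})_{22}\ge G/4$. Next,

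$$(G+\Delta)(1-q_+)=G\ell+\rho(\tau-\nu)\,\frac{\rho[(1-\nu)+\tau(1-\mu)]}\sigma.$$

The last fraction lies in $[0,1]$, and $-p\ell\le\tau-\nu\le2$. This proves (21).

Finally, (18) shows that $B_+(\mu,1)$ is a positive multiple of $(\rho-Y,\rho Y)$. This gives the success criterion and $\rho_+$. Since $0\le t\le1/\ell$, success implies $G|\rho-\mu|/X\le1/\ell$. ■

Number the moves by $j$. Let $\mathcal F_j$ be the history up to the end of move $j$, before the next draw $\mu$. We now show that the unperturbed method repairs its matrix.

**Lemma 6.** *There is a constant $C_*\ge1$ such that, almost surely, $\operatorname{tr}B\le j^4$ and $R\le j^{C_*}$ at move $j$, for all large $j$.*

*Proof.*

*Step 1.* We have $\operatorname{tr}B_+\le\operatorname{tr}B+2/\sigma$, and renormalization decreases the trace. Moreover, $\sigma\ge2^{-p}(1-\mu)$, and eventually $1-\mu\ge j^{-2}$. Thus both traces are eventually at most $j^4$.

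*Step 2.* We show that eventually $\rho_j\ge j^{-C_1}$ for a constant $C_1$. We have

$$\eta_++q_+^2\le\operatorname{tr}B_+/(B_+)_{11}\le4j^4,\qquad1/\rho_+\le1/|w_+|+|q_+|.$$

It suffices to bound $|w_+|$ from below by a power of $j$. If the first draw fails, this follows from Lemma 4 and the Borel–Cantelli lemma. If it succeeds, then $w_+=(\mu-q_+)/\eta_+$, and (21) gives

$$\mu-q_+=\frac{Q(\mu)}{S(\mu)+(\tau-\nu)^2\sigma},$$

$$S=B^{-1}[(\tau-\nu,1-\tau\mu)],\qquad Q=(\mu-\rho)S+(\tau-\nu)X\sigma.$$

These are polynomials in $\mu$ of degrees at most two and three. In the supremum norm on $[-1,1]$, we have $\|S\|_\infty\ge S(0)\ge j^{-4}$ and $\|(\mu-\rho)S\|_\infty\ge c_0\|S\|_\infty$, with an absolute constant $c_0$.

If $|\tau-\nu|\le c_0\|S\|_\infty/16$, then $\|Q\|_\infty\ge c_0\|S\|_\infty/2$. Otherwise $\|S\|_\infty\le32/c_0$ and, since $|\tau-\nu|\le p(1-\rho\nu)$,

$$|Q(\rho)|=|\tau-\nu|(1-\rho\nu)^2\ge|\tau-\nu|^3/p^2\ge cj^{-12}.$$

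In both cases $\|Q\|_\infty\ge cj^{-12}(1+\|S\|_\infty)$. Factoring $Q$ shows that $|Q(\mu)|\ge cj^{-6}\|Q\|_\infty$ unless $\mu$ is within $j^{-2}$ of a complex root. The exception has summable probability, so eventually $|\mu-q_+|\ge cj^{-18}$.

*Step 3.* Let $J$ be large and $R^*=J^{C_2}$, with $C_2$ a sufficiently large constant. Define

$$\Gamma_-(\rho)=25\rho^p\ \text{ for }\rho\le\tfrac35,\qquad\Gamma_+(\rho)=\rho^{2-p}\ \text{ for }\tfrac35<\rho\le1-\tfrac1J,$$

both functions being one elsewhere. Since $p\ge8$, $\Gamma_-$ is nondecreasing and at most one.

Almost surely, for large $J$, we have $R_1<R^*$ and $\rho_j\ge J^{-C_1}$ for all $j\le J$. Suppose that $j\le J$ and $R_j\ge R^*$. Applied to move $j-1$, (20) and (21) give $|q_j|<1$ and $\eta_j\le8J^{pC_1-C_2}$. At move $j$ we therefore have $|w|\le1/\ell$ and $\psi\ell\le\sqrt\eta$. By (19),

$$G/R\le\rho^2+2\sqrt\eta,\qquad\text{and}\quad G/R\le25\rho^{2p}+3\sqrt\eta\ \text{ if }\rho\le\tfrac35.$$

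For $C_2$ large enough, (20) yields

$$R_{j+1}\le(1+C/J)\,\Gamma_-(\rho_j)\Gamma_+(\rho_j)R_j.\tag{22}$$

*Step 4.* We pair the loss at one move with the gain at the next. For a fixed small $\theta>0$ and large $J$, we claim that

$$\mathbb E\big[(\Gamma_+(\rho_j)\Gamma_-(\rho_{j+1}))^\theta\,\mathbf 1_{\{R_{j+1}\ge R^*\}}\mid\mathcal F_j\big]\le1.\tag{23}$$

Only the case $3/5<\rho=\rho_j\le1-1/J$ needs proof. With probability at least $1-1/J$, we have $|\mu-\rho|>1/J$. For such $\mu$, either the indicator vanishes or $G\ge J^3$. In the latter case the first draw fails, and (21) gives $1-q_+^2\ge(1-o(1))(1-\rho^2)$, uniformly as $J\to\infty$. By (17), the left side of (23) is at most

$$\rho^{(2-p)\theta}\big[1-(1-o(1))(1-\rho^2)I_\theta\big],\qquad I_\theta=\int_0^{3/5}\big(1-(25u^p)^\theta\big)\,du.$$

As $\theta\to0$,

$$I_\theta/\theta\to\tfrac35p\big(1+\ln\tfrac53\big)-\tfrac35\ln25>0.9p-2>0.8(p-2).$$

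Since $\ln(1/\rho)\le0.8(1-\rho^2)$ on $[3/5,1]$, the claim follows.

*Step 5.* By (23), any product of consecutive factors of that form has mean at most one. Markov's inequality and the Borel–Cantelli lemma show that, for large $J$, all such products with indices up to $J$ are at most $J^4$.

If $R_J\ge R^*$, let $i<J$ be the last index with $R_i<R^*$. Then $R_{i+1}\le J^{pC_1}(R^*+p)$, and (22) gives $R_J\le CJ^{4/\theta}R_{i+1}$. ■

It remains to exclude long sequences of moves with negligible progress.

**Lemma 7.** *For each $L\ge1$ there is $c>0$ such that*

$$P\big(\max(\ell_j,\ell_{j+1},\ell_{j+2})\ge\min(c,L/R_j)\mid\mathcal F_j\big)\ge c.$$

*Proof.* We may assume that $\ell=\ell_j<L/R$ and that $\ell$ is below a small constant.

*Step 1.* Suppose that $\nu\le1-\beta$ for a fixed $\beta\in(0,1/10]$. We prove the assertion without using $\ell_{j+2}$. Let $\gamma$ be small, $\ell\le\gamma$ and $\gamma\le\rho-\mu\le2\gamma$. The last event has probability $\gamma/2$. On it, $X\ge\beta$, $\sigma\ge\beta/2$, $t\le C\gamma$ and $cR\le G\le R$. Hence

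$$\gamma R/C_0\le Y\le C_0\gamma(R+1),$$

where $C_0\ge1$ does not depend on $\gamma$.

First fix $\gamma\le1/(6C_0L)$ and put $\bar R=C_0/\gamma$. If $R\ge\bar R$, then $1\le Y\le R/(3L)$. The first draw succeeds, and $\ell_+\ge1/Y-2\ell\ge L/R$.

If $R<\bar R$, use instead a smaller $\gamma$, for which $Y<1/4$, $\tau-\nu\ge\beta/2$ and $|y_1/y_2|\le1/2$. The first draw fails. By (21), $q_+$ is the average of $\rho$ and $y_1/y_2$ with weights $G\le\bar R$ and $\Delta\ge\beta^2/64$. Thus $|q_+|\le1-c$, and (17) gives $\ell_+\ge1/2$ with probability bounded from below.

*Step 2.* Suppose that $\nu>9/10$. We may assume $\tau\ge9/10$. Consider $|\mu|\le1/2$, so that $(1-\tau\mu)-|\tau-\nu|\ge2/5$. By (18), for $-1\le\nu'\le\rho$, the vector $d=\sigma B_+(\nu',1)$ satisfies

$$d_2-|d_1|\ge-(\rho-\nu')\ell+\frac1{40R}.$$

The successful draws at $x_+$ therefore include an interval of length $1/(40L)$. Whether or not the first draw succeeds, the next move has $|\nu_{j+1}|\le1-1/(160L)$ with probability at least $1/2$.

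Apply Step 1 to that move, with $4pL$ in place of $L$. Since $R_{j+1}\le2(R_j+p)$, we have $4pL/R_{j+1}\ge\min(1,L/R_j)$, and the assertion follows. ■

**Theorem 2.** *Consider DFP on (16) with $m=0$, any starting point and exact line searches as in Section 2. There is $c>0$ such that, almost surely, $N(x_k)\le\exp(-k^c)$ for all large $k$.*

*Proof.* Let $\alpha=1/(2C_*)$. Choose $\gamma\in(0,1)$ with

$$(1-\gamma)^{1+\alpha}\frac{\pi\alpha}{\sin\pi\alpha}>1,\tag{24}$$

and put $L=129/\gamma^3$ and $V_j=\min\{1,\max(\ell_j,L/R_j)\}$.

*Step 1.* We claim that, if $V_j$ is below a small constant $v_0$, there is a stopping time $j'\in\{j+1,j+2\}$ with

$$\mathbb E[V_{j'}^\alpha\mid\mathcal F_j]\ge(1+c)V_j^\alpha.\tag{25}$$

Suppose first that $V_j=\ell\ge L/R$. For $|\mu|\le1-\gamma$ and small $\ell$, (19) gives $G\ge R\chi^2\ge\gamma^2L/(32\ell)$. By Lemma 5, the first draw fails and $0\le q_+\le1-(1-\gamma)\ell$. For each fixed $u>0$, (17) then gives, uniformly as $\ell\to0$,

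$$P(\ell_+\ge u\ell\mid\mathcal F_j)\ge\frac{(1-\gamma)^2}{1-\gamma+u}-o(1).$$

Integrate against $\alpha u^{\alpha-1}du$. By Fatou's lemma, the lower limit of $\mathbb E[(\ell_+/\ell)^\alpha\mid\mathcal F_j]$ is at least the left side of (24). This proves (25) with $j'=j+1$.

Suppose next that $V_j=L/R_j>\ell_j$. Take $j'=j+1$ if $\ell_{j+1}\ge2V_j$, and $j'=j+2$ otherwise. By (19) and (20), we always have $V_{j'}\ge(1-Cv_0)V_j$. Lemma 7, applied with $2L$, gives $V_{j'}\ge2V_j$ with probability bounded from below independently of small $v_0$. Decreasing $v_0$ proves (25).

*Step 2.* Start at a move with $R_j\le J^{C_*}$, so that $V_j^\alpha\ge J^{-1/2}$. Repeat Step 1 until $V\ge v_0$, and let $T$ be the number of repetitions. Since $V\le1$, (25) and optional stopping give

$$J^{-1/2}\le P(T\le i\mid\mathcal F_j)+(1+c)^{-i}.$$

Thus $V$ reaches $v_0$ within $C\ln J$ moves with probability at least $J^{-1/2}/2$. By Lemma 7, a block of $C\ln J$ moves starting with $R\le J^{C_*}$ contains a move with $\ell\ge c$ with conditional probability at least $cJ^{-1/2}$.

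Divide the moves between $J/2$ and $J$ into $\lfloor J^{1/3}\rfloor$ groups, each containing at least $cJ^{2/3}/\ln J$ blocks. The probability that a group satisfies $R\le J^{C_*}$ throughout and contains no such move is at most $\exp(-cJ^{1/6}/\ln J)$. By Lemma 6 and the Borel–Cantelli lemma, the first $J$ moves eventually multiply $N$ by at most $\exp(-cJ^{1/3})$.

*Step 3.* Lemma 6 gives $\eta_j\ge j^{-4-C_*}$ eventually. By Lemma 4 and the Borel–Cantelli lemma, move $j$ eventually takes at most $j^{5+C_*}$ iterations. Hence the first $J$ moves take at most $J^{7+C_*}$ iterations for large $J$. Together with Step 2, this proves the theorem. ■

## 6. Concluding Remarks and Future Work

For the secant updates and conventions of Section 2, the convergence theorem for RPVM cannot be supplemented by a general almost sure rate with a better exponent than that of blind search. This is so even for convex piecewise polynomial functions. On the planar example (16), the three variants compare as follows.

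| Method | $N(x_k)$ for large $k$ | Validity |
|---|---|---|
| Metric frozen at $Id$, any $m$ | at most $e^{-ck}$ | almost surely |
| DFP, $m=0$ | at most $e^{-k^c}$ | almost surely |
| DFP, $m\ge1$ | $k^{-1/2+o(1)}$ | probability tending to one as $x_0\to0$ along a regular ray |

Near the minimizer the initial matrix is badly scaled for both DFP variants. The unperturbed method recovers almost surely, whereas the perturbed one, with high probability, never does.

The examples rely on a flat minimum and on line searches that end exactly at kinks. They say nothing about BFGS, inexact searches, or methods that reset the matrix after an accepted perturbation. These variants, and the smallest admissible exponent $p$, remain to be studied.

## References

Byrd R.H., Nocedal J. and Yuan Y. (1987): *Global convergence of a class of quasi-Newton methods on convex problems*. — SIAM J. Numer. Anal., Vol. 24, No. 5, pp. 1171–1190.

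Chen Y. (2026): *Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data*. — arXiv:2612.20730.

El Mouatasim A., Ellaia R. and Souza de Cursi J.E. (2006): *Random perturbation of the variable metric method for unconstrained nonsmooth nonconvex optimization*. — Int. J. Appl. Math. Comput. Sci., Vol. 16, No. 4, pp. 463–474.

Lewis A.S. and Overton M.L. (2013): *Nonsmooth optimization via quasi-Newton methods*. — Math. Program., Vol. 141, pp. 135–163.

Lin D., Ye H. and Zhang Z. (2022): *Explicit convergence rates of greedy and random quasi-Newton methods*. — J. Mach. Learn. Res., Vol. 23; arXiv:2104.08764.

Liu B., Wang Z., Wen Z., Zhang L. and Yuan Y. (2026): *On the nonconvergence of the DFP method*. — arXiv:2608.21708.

Pogu M. and Souza de Cursi J.E. (1994): *Global optimization by random perturbation of the gradient method with a fixed parameter*. — J. Glob. Optim., Vol. 5, No. 2, pp. 159–180.

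Powell M.J.D. (1986): *How bad are the BFGS and DFP methods when the objective function is quadratic?* — Math. Program., Vol. 34, pp. 34–47.

Xie Y. (2026): *BFGS on convex nonsmooth functions: Convergence and failure*. — arXiv:2611.39599.

Yu J., Vishwanathan S.V.N., Günter S. and Schraudolph N.N. (2010): *A quasi-Newton approach to nonsmooth convex optimization problems in machine learning*. — J. Mach. Learn. Res., Vol. 11, pp. 1145–1200.
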